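# On the Limits of Blocking Analysis for Parallel Real-Time Tasks with Spin Locks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Guan, Du, Liu and Yi bound the response time of federated parallel tasks with spin locks from a few totals, and leave finer-grained models to future work. We give the analysis the whole task graph and every critical section and, as in their model, take the worst case over all work-conserving schedulers. For FIFO or unordered locks and one job per task, we prove that it is NP-hard to tell whether their bound is almost attained or blocking is negligible. This holds for series-parallel graphs with non-nested locks on every fixed platform with at least two processors. Unless P = NP, the best polynomial-time approximation ratio for the worst-case response time of one task on $m$ processors is exactly $m$. For one task with $k$ FIFO locks and non-preemptive vertices, we prove a hardness factor that tends to $k+1$ as $m$ grows. Their bound achieves $k+1$ whenever the longest path is at most a $1/m^2$ fraction of the workload.

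## 1 Introduction

A real-time system can be certified only if the time its tasks spend waiting for shared resources is bounded in advance. On multi-cores these resources are often protected by spin locks. A waiting vertex of a parallel task then delays its successors and also occupies a processor that other vertices could use.

Dinh et al. [2] analyzed this effect under federated scheduling. Jiang et al. [1] tightened the analysis by treating the effects of blocking on the workload and on the longest path together. Neither analysis looks at the graph or at the positions of the requests. Sections 2.4 and 8 of [1] propose studying models that contain this information.

We determine how much such models can improve the guarantee of a polynomial-time analysis. The bound of [1] is Graham's lock-free bound [3] plus an intra-task and an inter-task blocking term. Fix the platform and each task's workload, longest path length and total critical section length, with the last two summing to less than the first. For FIFO or unordered locks and one job per task, we show that it is NP-hard to distinguish two kinds of task sets (Theorem 1). In the first, both terms are incurred almost in full. In the second, every schedule almost meets Graham's bound. So unless P = NP, every safe polynomial-time analysis charges almost the full blocking terms to some task set that hardly blocks at all.

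It follows that the approximation threshold for one task on $m$ processors is exactly $m$, whereas Graham's bound is within a factor of two when there are no locks. The number of processors a task needs is NP-hard to approximate within any constant.

These instances use many locks, while the programs measured in [1] use few. We therefore also treat one task with a fixed number $k$ of FIFO locks and non-preemptive vertices. It is NP-hard to tell whether the worst-case response time almost reaches the bound of [1], or stays essentially below the *mean* value predicted by a closed queueing network (Theorem 2). The resulting factor tends to $k+1$ as $m$ grows. Even one lock on two processors gives the factor $(1+\sqrt2)/2$.

## 2 Preliminary

### 2.1 Task Model

Each task $\tau_i$, $1\le i\le n$, is a directed acyclic graph. A vertex is a sequence of *segments* with rational worst-case execution times (WCETs), and is *eligible* once its predecessors have finished. We write $C_i$ for the total WCET and $\mathcal L_i$ for the longest path length.

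All graphs we construct are *series-parallel*: their precedence orders arise from single vertices by series and parallel composition, as in nested fork-join programs.

### 2.2 Resource and Lock Model

A segment is either *normal* or a *critical section* on one lock $\ell_q$, so locks are not nested. A vertex that requests a held lock spins, and a released lock passes at once to a waiting request. Spinning and critical sections are non-preemptive. The total WCET of the critical sections of $\tau_i$ is $S_i$.

Requests are served in arbitrary order (*unordered*), in FIFO order, or by task priority with FIFO order within a task. Simultaneous requests may enter the queue in any order.

### 2.3 Scheduling Model

Task $\tau_i$ owns $m_i$ processors, and $m=\sum_i m_i$. A vertex is *running* if it is executing or spinning. Scheduling is work-conserving: no processor of a task idles while an eligible vertex of that task waits for a processor. Each segment executes for any time from zero to its WCET.

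We consider one job of each task, with arbitrary release times. The worst-case response time $R_i$ is the supremum of the response time of $\tau_i$ over all schedules. For a single task we drop the index $i$.

### 2.4 Remark

One job per task is a special case of the recurrent model. Some vertex executes whenever a job is pending. Hence, if all periods equal $2\sum_jC_j$, each busy interval contains at most one job of each task.

The analysis receives the graphs and all segments as input. It *approximates* $R_i$ within $\alpha$ if its output lies in $[R_i,\alpha R_i]$. Two cases are *NP-hard to distinguish* if a polynomial-time reduction from an NP-hard problem maps yes-instances to the first and no-instances to the second. We write $[K]=\{1,\dots,K\}$.

## 3 Discussion of Existing Techniques

Define

$$
\mathcal G_i=\frac{C_i+(m_i-1)\mathcal L_i}{m_i},\qquad
\mathcal U_i=\mathcal G_i+\Big(1-\frac1{m_i}\Big)S_i+\sum_{j\ne i}S_j .
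$$

The first is Graham's bound. In our instances every task uses every lock, and all critical sections of a task have the same WCET. With the periods of Section 2.4 and deadlines below $C_i$, the second is then exactly the bound of [1, Theorem 1]. The next lemma follows from the key path argument of [1], which we recall because we use it again.

**Lemma 1.** *A job of $\tau_i$ whose vertices spin for a total time $B$ has response time at most $\mathcal G_i+B$. Moreover, $R_i\le\mathcal U_i$.*

*Proof.* Start at a vertex that finishes last and repeatedly move to a predecessor that finishes last. This gives the *key path*. While the job is pending, one vertex of this path is eligible and unfinished. Call it the key vertex. If a processor of $\tau_i$ idles, the key vertex is running. The total idle time is thus at most $(m_i-1)(\mathcal L_i+B)$. Adding $C_i+B$ and dividing by $m_i$ proves the first claim.

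For the second, count the processors of $\tau_i$ that are not executing. There are at most $m_i-1$ while the key vertex executes or $\tau_i$ holds a lock, and at most $m_i$ while another task holds a lock. At all other times nobody spins and the key vertex waits for a processor, so there are none. Integrating over time gives the bound. ∎

The totals can hide a great deal. Take two parallel chains of $K$ vertices, where the $q$th vertex of each chain repeatedly accesses $\ell_q$. The chains can contend from start to finish. If one chain is reversed, all totals stay the same, but in any schedule at most one lock is contended.

This example is easy to analyze because each chain has only one execution order. We next construct graphs for which deciding whether the orders can agree is intractable.

## 4 Preparation

This section concerns only precedence constraints and overlaps in time. Processors and queues return in Section 5.

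**Definition 1 (Pattern).** A *pattern* is a finite series-parallel partial order with labeled elements. Its *height* is the largest size of a chain. A *trace* is the label sequence of a linear extension.

**Definition 2 (Timing).** A *timing* gives each element $x$ a possibly empty interval $[s_x,f_x)$ with $s_x\le f_x$, such that $x\prec y$ implies $f_x\le s_y$. Two elements *meet* if their labels are equal and their intervals intersect. The *hull* of a set of elements is $[\min s_x,\max f_x)$.

For patterns of equal size, let $\mu(X,Y)|X|$ be the maximum number of meeting pairs in $X\times Y$, over a timing of $X$ and a timing of $Y$. The two timings are independent even if $X=Y$. Let $\nu(X)|X|$ be the maximum number of ordered pairs of distinct elements that meet in one timing of $X$.

We reduce from Betweenness. An instance is a set $V$ with $t$ triples $(a,b,c)$ of distinct elements. A linear order on $V$ satisfies a triple if $b$ lies between $a$ and $c$. Chor and Sudan [4] proved that, for some constant $\gamma>0$, it is NP-hard to distinguish

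- *yes-instances*, where some order satisfies all triples, from
- *no-instances*, where every order violates at least $\gamma t$ triples.

Put $\delta=\gamma/7$.

**Lemma 2.** *From a Betweenness instance one can construct in polynomial time patterns $P,Q$ of size $7t$ and height two, with the same label set and with each label used at most twice in each pattern. For a yes-instance they have a common trace. For a no-instance, under any timings, every matching of meeting pairs in $P\times Q$ has size at most $(1-\delta)|P|$.*

*Proof.* If $u\in V$ occurs in $\deg(u)$ triples, create $\deg(u)$ new labels and put one element with each label in both patterns. These are the *anchors* of $u$. Each triple $e=(a,b,c)$ contributes two labels and eight new elements:

| Label | Elements of $P$ | Elements of $Q$ |
|---|---|---|
| $e^+$ | an entry of $a$, an entry of $c$ | an exit of $b$, a free element |
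| $e^-$ | an entry of $b$, a free element | an exit of $a$, an exit of $c$ |

In $P$, every entry of $u$ precedes every anchor of $u$. In $Q$, every anchor of $u$ precedes every exit of $u$. There are no other relations. Both patterns are series-parallel and have $3t+4t$ elements.

Suppose that a bijection $\pi:V\to[|V|]$ satisfies all triples. Pair the equally labeled anchors of each $u$ at time $\pi(u)$. For a triple $e$, assume by symmetry that $\pi(a)<\pi(b)<\pi(c)$.

- For $e^+$, pair the exit of $b$ with the entry of $c$ at time $\pi(b)+\frac12$, and pair the other two elements at time $0$.
- For $e^-$, pair the exit of $a$ with the entry of $b$ at time $\pi(b)-\frac12$, and pair the other two at time $|V|+1$.

Time increases along every precedence relation, so sorting the pairs by time gives a common trace.

Now take a no-instance and a matching of meeting pairs. Give each pair a time that lies in both its intervals. Call $u$ *placed* if one of its anchors is matched, and let $\pi(u)$ be the time of one such pair. Choose a linear order on $V$ that respects all strict inequalities between these times.

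Suppose that $a,b,c$ are placed and all four elements of $P$ labeled $e^\pm$ are matched. Then the four elements of $Q$ are matched too. The exit of $b$ is paired with an entry of $a$ or $c$, so $\pi(b)<\max\{\pi(a),\pi(c)\}$. Likewise, the entry of $b$ gives $\min\{\pi(a),\pi(c)\}<\pi(b)$. So $e$ is satisfied.

Every violated triple therefore has an unmatched element of its own in $P$, or contains an unplaced $u$. An unplaced $u$ lies in $\deg(u)$ triples and has $\deg(u)$ unmatched anchors in $P$. Thus at least $\gamma t=\delta|P|$ elements of $P$ are unmatched. ∎

Lemma 2 bounds only matchings. An element may meet two partners, and two elements of one pattern may meet each other. We suppress both effects with the reversed chains of Section 3.

Call two equally labeled elements of one pattern *twins*. Give each element a sign, with opposite signs for twins. For $X\in\{P,Q\}$ and an integer $K$, let $\hat X$ have the elements $(x,z)$ with $x\in X$ and $z\in[K]^3$. The label of $(x,z)$ is the label of $x$ together with $z$. Two elements are compared at the first position in which they differ:

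| | $x$ | $z_1$ | $z_2$ | $z_3$ |
|---|---|---|---|---|
| $\hat P$ | as in $P$ | by sign | incomparable | increasing |
| $\hat Q$ | as in $Q$ | incomparable | by sign | increasing |

"By sign" means increasing if $x$ is positive and decreasing otherwise. These orders arise by repeatedly replacing elements with chains or antichains, so they are series-parallel. Their height is at most $2K^2$.

**Lemma 3.** *For $X,Y\in\{P,Q\}$ we have $\nu(\hat X)\le1/K$ and $\mu(\hat X,\hat Y)\le1+4/K$. For a yes-instance, $\hat P$ and $\hat Q$ have a common trace. For a no-instance, $\mu(\hat P,\hat Q)\le1-\delta+4/K$.*

*Proof.* A common trace of $P$ and $Q$ lists pairs $(p,q)$. For each pair in turn, list $[K]^3$ lexicographically, with $z_1$ directed by the sign of $p$, $z_2$ directed by the sign of $q$, and $z_3$ increasing. This gives a common trace of $\hat P$ and $\hat Q$.

Fix a timing of $\hat X$ and twins $x,x'$. For $y\in[K]^2$, let $H(x,y)$ be the hull of $\{(x,y,z_3):z_3\in[K]\}$. Call $y$ *bad* if $H(x,y)$ intersects $H(x',y)$. Fix the incomparable coordinate of $y$ and vary the signed one. The hulls of $x$ and of $x'$ then occur in opposite time orders, so at most one value is bad. Hence at most $K$ values of $y$ are bad, and $(x,z)$ meets $(x',z)$ for at most $K^2$ values of $z$. There are at most $|X|$ ordered pairs of twins, so $\nu(\hat X)\le1/K$.

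Also fix a timing of $\hat Y$, and let $w\in Y$ have the label of $x$ and $x'$. If $y$ is not bad, at most one interval of the chain $\{(w,y,z_3):z_3\in[K]\}$ intersects both of the disjoint hulls. So $(w,z)$ meets both $(x,z)$ and $(x',z)$ for at most $K\cdot K+K^2$ values of $z$. The same holds with $X$ and $Y$ exchanged.

The bipartite graph of meeting pairs thus has maximum degree two and at most $4|X|K^2$ vertices of degree two. Deleting one edge at each of these leaves a matching. For fixed $z$, the intervals of the elements $(\cdot,z)$ form timings of $X$ and $Y$. So the matching has at most $|X|$ edges for each $z$. By Lemma 2 it has at most $(1-\delta)|X|$ if $X\ne Y$ and the instance is a no-instance. Dividing the total by $|X|K^3$ gives both bounds on $\mu$. ∎

Counting all meeting pairs has the advantage that the count is submultiplicative. Let $X[A]$ be the pattern obtained by replacing each element of $X$ with a copy of $A$. Thus $(x,a)\prec(x',a')$ if $x\prec x'$, or if $x=x'$ and $a\prec a'$. The label of $(x,a)$ is the pair of the two labels. Sizes and heights multiply.

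**Lemma 4.** *If $|X|=|Y|$ and $|A|=|B|$, then*

$$
\mu(X[A],Y[B])\le\mu(X,Y)\,\mu(A,B),\qquad
\nu(X[A])\le\nu(A)+\nu(X)\,\mu(A,A).
$$

*Proof.* The hulls of the copies form timings of $X$ and $Y$. If $(x,a)$ meets $(y,b)$, then $x$ meets $y$ in these timings. Each such pair $(x,y)$ contributes at most $\mu(A,B)|A|$ meeting pairs, which proves the first bound. For the second, count pairs inside one copy by $\nu(A)$, and count pairs in different copies as before. ∎

**Lemma 5.** *Fix integers $m,r\ge2$. From a Betweenness instance one can construct in polynomial time patterns $X_1,\dots,X_m$ with the same label set, the same size $N$, and height at most $N/r$, such that:*

1. *for a yes-instance, all $m$ patterns have a common trace;*
2. *for a no-instance, every timing of their disjoint union has at most $N/r$ ordered pairs of distinct elements that meet.*

*Proof.* Let $\eta=1/(m^2r)$. Choose $h_0$ with $3(1-\delta/2)^{h_0}\le\eta$, put $h=mh_0$, and choose $K\ge\max\{8/\delta,\,4h,\,3h/\eta\}$. Define

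$$
X_p=F_{p,1}[F_{p,2}[\cdots[F_{p,h}]\cdots]],\qquad
F_{p,l}=\begin{cases}\hat P&\text{if } l\equiv p\pmod m,\\ \hat Q&\text{otherwise.}\end{cases}
$$

The size $N=(7tK^3)^h$ is polynomial in $t$. The height is at most $(2K^2)^h\le N/r$.

For a yes-instance, follow a common trace of $\hat P$ and $\hat Q$ lexicographically at all $h$ levels. This gives a trace of every $X_p$.

For a no-instance, note that $(1+4/K)^h<3$. Distinct patterns $X_p,X_{p'}$ have different factors at $h_0$ or more levels. Lemmas 3 and 4 give

$$
\mu(X_p,X_{p'})\le3(1-\delta/2)^{h_0}\le\eta,\qquad \nu(X_p)\le 3h/K\le\eta .
$$

The number of ordered meeting pairs is at most $m^2\eta N=N/r$. ∎

## 5 Hardness of Blocking Analysis

We now turn patterns into tasks. Throughout, $r$ is a sufficiently large constant. Constants hidden in $O(\cdot)$ may depend on the other fixed parameters, but not on $r$ or on the Betweenness instance.

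The first lemma keeps contending vertices in step.

**Lemma 6.** *Let $m$ vertices start together, each on its own processor. Suppose that vertex $p$ executes $y$ consecutive critical sections of length $c_p$ on one common lock, followed by a normal segment, its* pad, *of length $c_{p+1}+\dots+c_m$. Put $c=\sum_pc_p$. Then there is a FIFO schedule in which all of them finish after exactly $yc$ time units.*

*Proof.* Queue the first requests in the order $1,\dots,m$. Each later request joins the end of the queue, so service is cyclic. Vertex $p$ leaves its last critical section at time $(y-1)c+c_1+\dots+c_p$, and its pad ends at $yc$. ∎

The second lemma extends a graph, the *body*, to a task with prescribed parameters.

**Lemma 7.** *Fix $0<\mathcal L<C$ and a number $m'$ of processors. Let the body have total WCET $C'\le C-\mathcal L$ and longest path length $\mathcal L'=O(1/r)$. One can append in series a lock-free series-parallel* tail *so that the total WCET is $C$ and the longest path length is $\mathcal L$. The tail always takes at most*

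$$\Theta=\mathcal L+(C-\mathcal L-C')/m'$$

*time units, and takes at least $\Theta-O(1/r)$ if its vertices execute for their WCETs.*

*Proof.* Append $m'r$ parallel vertices of WCET $\alpha=(C-\mathcal L-C'+\mathcal L')/(m'r-1)=O(1/r)$. Follow them with one vertex of WCET $\beta=\mathcal L-\mathcal L'-\alpha>0$. The totals are as required, and Graham's bound for the tail is at most $\Theta$. At full WCETs the tail needs at least $r\alpha+\beta=\Theta-(1-1/m')(\mathcal L'+\alpha)$. ∎

### 5.1 Arbitrarily Many Locks

**Theorem 1.** *Fix $m_1,\dots,m_n$ with $m\ge2$, positive rationals $C_i,\mathcal L_i,S_i$ with $\mathcal L_i+S_i<C_i$, and $\varepsilon>0$. For series-parallel tasks with exactly these parameters and with FIFO or unordered locks, it is NP-hard to distinguish*

1. *$R_i\ge\mathcal U_i-\varepsilon$ for every $i$, from*
2. *$R_i\le\mathcal G_i+\varepsilon$ for every $i$.*

*This holds whether or not vertices may be preempted outside spinning and critical sections. For $n=1$ it also holds for priority order.*

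*Proof.* Take the patterns of Lemma 5 and create one lock per label. Give $m_i$ of the patterns to $\tau_i$ as the parallel *branches* of its body. If $X_p$ belongs to $\tau_i$, put $c_p=S_i/(m_iNr)$. Each element of $X_p$ becomes a vertex with $r$ critical sections of WCET $c_p$ on the lock of its label, followed by the pad of Lemma 6.

Let $S^*=\sum_jS_j$, so that $c=S^*/(Nr)$. The critical sections of $\tau_i$ total $S_i$, and its pads total at most $mNc=O(1/r)$. A vertex has WCET at most $rc$, so a path in the body has length at most $S^*/r$. Append the tail of Lemma 7 to each body.

*Yes-instance.* Release all jobs at time zero and let every segment take its WCET. Run each branch on its own processor, without preemption, in the order of the common trace. By Lemma 6, the $j$th vertices of all branches start together and finish together $rc$ time units later. No processor idles, so this part of the schedule is work-conserving. All bodies finish at $Nrc=S^*$. By Lemma 7,

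$$
R_i\ge S^*+\mathcal L_i+\frac{C_i-\mathcal L_i-S_i}{m_i}-O(1/r)=\mathcal U_i-O(1/r).
$$

This FIFO schedule is also legal for unordered locks, and for priority order when $n=1$.

*No-instance.* Take any schedule under any serving order. The intervals from the start to the finish of the body vertices form a timing. A vertex $v$ spins only while a vertex $u$ that meets it holds their lock, and $u$ holds it for at most $rc$ in total. By Lemma 5, the total spinning time is at most $(N/r)\,rc=S^*/r$. Lemma 1 gives $R_i\le\mathcal G_i+S^*/r$.

Choosing $r$ large enough proves the theorem. ∎

**Corollary 1.** *Assume $\mathrm P\ne\mathrm{NP}$. For one task on a fixed number $m\ge2$ of processors, under each of the three serving orders, the best polynomial-time approximation ratio for $R$ is exactly $m$. For two tasks on two processors each, with FIFO or unordered locks, no constant ratio is possible.*

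*Proof.* For one task, $C/m\le R\le C$, so $\min\{C,\mathcal U\}$ has ratio $m$. As $S\to C$ and $\mathcal L\to0$, the ratio $\mathcal U/\mathcal G$ tends to $m$. Any smaller ratio would therefore separate the cases of Theorem 1. For two tasks, $\mathcal U_1/\mathcal G_1\ge S_2/C_1$, which can be fixed at any value. ∎

The construction also applies to processor allocation, the problem that [1] sets out to solve.

**Corollary 2.** *Fix $M\ge2$. For one series-parallel task with deadline $2C/3$, under each serving order, it is NP-hard to distinguish tasks that can miss the deadline on every number of processors up to $M$ from tasks that always meet it on two processors.*

*Proof.* Use the body above for one task with $M!$ branches and $S=1$, without a tail. Then $C=1+O(1/r)$ and $\mathcal L=O(1/r)$.

For a yes-instance and $m'\le M$ processors, run the branches in successive groups of $m'$ consecutive indices, following the common trace. The pads in a group exceed those of Lemma 6 for $m'$ vertices by a common amount, so the group stays in step. No two critical sections overlap, and the response time is at least $1>2C/3$.

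For a no-instance, the bound on spinning does not depend on the number of processors. On two processors it gives $R\le C/2+O(1/r)<2C/3$. ∎

### 5.2 A Fixed Number of Locks

In this subsection there is one task with $k\ge1$ FIFO locks, and **vertices are not preempted**. Labels can no longer have their own locks. We instead encode them as access sequences that contend little with one another.

For positive $d_0,\dots,d_k$ and $\mathbf n=(n_1,\dots,n_k)\in\mathbb Z_{\ge0}^k$, define

$$
\sum_{t\ge0}g_t(\mathbf n)z^t=e^{d_0z}\prod_{q=1}^k(1-d_qz)^{-n_q-1},\qquad
\rho_t(\mathbf n)=\frac{g_{t-1}(\mathbf n)}{g_t(\mathbf n)},
$$

where $g_{-1}=0$. Put

$$\Phi_m(d_0,\dots,d_k)=1/\rho_m(\mathbf 0).$$

This function is continuous and homogeneous of degree one. It is the reciprocal throughput of a closed product-form network [5], [6] with $m$ customers, a delay station of demand $d_0$, and $k$ single servers of demands $d_q$. Our proofs use only the formula.

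Let $\mathbf 1_q$ be the $q$th unit vector, and put $\mathbf 1_0=\mathbf 0$ and $n_0=0$.

**Lemma 8.** *For $t\ge1$, write $\rho=\rho_t(\mathbf n)$ and $\sigma_q=\rho_{t-1}(\mathbf n+\mathbf 1_q)$. The numbers*

$$
\theta_0=\rho-\sigma_0,\qquad \theta_q=\frac{\rho-\sigma_q}{1-d_q\sigma_q}\quad(1\le q\le k)
$$

*are well defined and nonnegative. They satisfy $d_q\theta_q\le1$ for $q\ge1$, and $\sum_{q=0}^k(n_q+1)d_q\theta_q=1$.*

*Proof.* Write $g_j=g_j(\mathbf n)$ and $g_{j,q}=g_j(\mathbf n+\mathbf 1_q)$. The generating function and its derivative give

$$
g_{j,q}=\sum_{i=0}^j d_q^{\,j-i}g_i\quad(q\ge1),\qquad
jg_j=\sum_{q=0}^k(n_q+1)d_q\,g_{j-1,q}. \tag{1}
$$

The sequences $(d_0^j/j!)_j$ and $(d_q^j)_j$ are positive and log-concave, and convolution preserves this property [7]. Hence $g_{j-1}\le\rho g_j$ for $0\le j\le t$. Together with (1), this gives $g_{t-2,q}\le\rho g_{t-1,q}$ for every $q\ge0$.

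For $q\ge1$, (1) also gives $1-d_q\sigma_q=g_{t-1}/g_{t-1,q}>0$. Thus, for every $q\ge0$,

$$\theta_q=(\rho g_{t-1,q}-g_{t-2,q})/g_{t-1}\ge0 .$$

By (1), the stated sum equals $(\rho\,t g_t-(t-1)g_{t-1})/g_{t-1}=1$. Its terms are nonnegative, so each $d_q\theta_q$ is at most one. ∎

Fix positive integers $a_0,\dots,a_k$ with sum $a$, and set $d_q=a_q/a$. A *step* is a segment of unit WCET. It has type $0$ if it is normal, and type $q\ge1$ if it is a critical section on $\ell_q$. Let $A=8^r$. For a letter $s\in[A]$, define the *piece*

$$
w_s=\big(0^{a_0r^s}\,1^{a_1r^s}\cdots k^{a_kr^s}\big)^{r^{A+1-s}},
$$

where exponents on types and on the parenthesis denote repetition. Every piece has $\Lambda=ar^{A+1}$ steps. A maximal block of one type is a *run*. Each run of a type $q\ge1$ ends with a pad of WCET less than $m$. The pad belongs to the run but is not a step.

Words with such separated scales were used to limit common subsequences in [8], [9]. The next lemma shows that, on FIFO locks, they force essentially the throughput of the queueing network, however the execution times are chosen.

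**Lemma 9.** *Suppose that, throughout an open time interval $I$, each of the $m$ processors stays in one piece, and these pieces have distinct letters. If $F$ steps are completed in $I$, then*

$$\rho_m(\mathbf 0)\,|I|\le F+O(F/r+r^A).$$

*Proof.* Number the processors so that their letters satisfy $s_1<\dots<s_m$. Put $e_j=r^{s_j}$ and $e_0=1$, so that $e_{j-1}\le e_j/r$. By periodicity, any $y$ consecutive steps of processor $j$ include $d_qy+O(e_j)$ steps of type $q$.

We prove the following by induction on $t$. Let $J\subseteq I$ be an open interval in which each processor $j>t$ stays in one run. For $q\ge1$, let $n_q$ of these runs have type $q$. If processors $1,\dots,t$ complete $f$ steps in $J$, then

$$
\rho_t(\mathbf n)\,|J|\le f+O(E),\qquad\text{where } E=f/r+e_t. \tag{2}
$$

The case $t=m$ gives the lemma. The case $t=0$ holds because $\rho_0=0$.

Let $t\ge1$, and let processor $t$ complete $x$ steps in $J$. Cut $J$ wherever this processor changes run. Its runs have at least $e_t$ steps, so there are $O(x/e_t+1)$ open subintervals. An error of $O(e_{t-1})$ per subinterval therefore sums to $O(E)$.

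Let $T_q$ be the total length of the subintervals that processor $t$ spends in runs of type $q$. Let $f_q$ be the number of steps that processors $1,\dots,t-1$ complete in them. Then $x+\sum_qf_q\le f$. In the notation of Lemma 8, the induction hypothesis on each subinterval gives

$$
\sigma_qT_q-f_q\le O(E)\qquad(0\le q\le k). \tag{3}
$$

Normal steps never wait, so

$$
T_0\le d_0x+O(E). \tag{4}
$$

Now let $q\ge1$. The pads of processor $t$ take time $O(E)$. During the rest of the time counted in $T_q$, processor $t$ holds or awaits $\ell_q$, so some processor holds this lock. We count the critical sections that cover this time.

- Processor $t$ contributes at most $d_qx+O(e_t)$.
- Only $n_q$ of the processors $j>t$ can hold $\ell_q$. By FIFO order, each contributes at most one critical section per request of processor $t$.
- By periodicity on each subinterval, the processors $j<t$ contribute at most $d_qf_q+O(E)$. The error includes steps that cross an endpoint.

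Each critical section lasts at most one time unit, so

$$
T_q-d_qf_q\le(n_q+1)d_qx+O(E). \tag{5}
$$

The definition of the $\theta_q$ gives the identities

$$
\begin{aligned}
\rho T_0-f_0&=\theta_0T_0+(\sigma_0T_0-f_0),\\
\rho T_q-f_q&=\theta_q(T_q-d_qf_q)+(1-d_q\theta_q)(\sigma_qT_q-f_q)\qquad(q\ge1).
\end{aligned}
$$

By Lemma 8, all multipliers on the right are nonnegative. Summing and applying (3)–(5) yields

$$
\rho|J|-\sum_qf_q\le x\sum_{q=0}^k(n_q+1)d_q\theta_q+O(E)=x+O(E).
$$

This proves (2). ∎

There are only constantly many letters. To represent all labels we use the standard greedy code [10].

**Lemma 10.** *If $r$ divides $\kappa$, one can find in time $A^{O(\kappa)}$ a set of $2^\kappa$ words in $[A]^\kappa$, no two of which have a common subsequence of length $\kappa/r$.*

*Proof.* Such a subsequence is specified by a set of positions in each word. A given word therefore shares one with at most $4^\kappa A^{\kappa-\kappa/r}=A^\kappa/2^\kappa$ words. Repeatedly choose a remaining word and discard those that conflict with it. ∎

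**Theorem 2.** *Fix $m\ge2$, $k\ge1$, positive rationals $\mathcal L,Z_0,\dots,Z_k$, and $\varepsilon>0$. Put $S=Z_1+\dots+Z_k$ and $C=\mathcal L+Z_0+S$. Consider one series-parallel task with parameters $C$ and $\mathcal L$, non-preemptive vertices, and $k$ FIFO locks, whose critical sections on $\ell_q$ total $Z_q$. It is NP-hard to distinguish*

1. *$R\ge\mathcal U-\varepsilon=\mathcal L+Z_0/m+S-\varepsilon$, from*
2. *$R\le\mathcal L+\Phi_m(Z_0,\dots,Z_k)+\varepsilon$.*

*Proof.* By continuity, choose a rational $Z_0'\in(0,Z_0)$ with

$$
\Phi_m(Z_0',Z_1,\dots,Z_k)+(Z_0-Z_0')/m\le\Phi_m(Z_0,\dots,Z_k)+\varepsilon/2. \tag{6}
$$

Choose $(a_0,\dots,a_k)$ proportional to $(Z_0',Z_1,\dots,Z_k)$.

Take the patterns of Lemma 5 as parallel branches. Let $\kappa$ be the least multiple of $r$ with $2^\kappa\ge mN$, and give each label its own word from Lemma 10. An element whose label has the word $s_1\cdots s_\kappa$ becomes the vertex $w_{s_1}\cdots w_{s_\kappa}$. Pads in branch $p$ have WCET $m-p$. Since $\kappa$ is logarithmic in $N$, this takes polynomial time. The body has $W=mN\kappa\Lambda$ steps.

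Multiply all WCETs by $(Z_0'+S)/W$. The critical sections on $\ell_q$ now total $Z_q$, and the normal steps total $Z_0'$. Each run has at least $r$ steps, so the pads total $O(1/r)$. By the height bound, the longest path also has length $O(1/r)$. Append the tail of Lemma 7.

*Yes-instance.* Run each branch on its own processor, following the common trace at full WCETs. By Lemma 6 the branches stay in step after every run. Normal runs proceed on all $m$ processors at once, and critical sections are serialized. The body takes $Z_0'/m+S$, so Lemma 7 gives $R\ge\mathcal U-O(1/r)$.

*No-instance.* Fix a schedule, and measure time in units of one step's WCET. A request waits for at most $m-1$ others and vertices are not preempted. A piece therefore lasts at most $2m\Lambda$, and a vertex at most $2m\kappa\Lambda$. Every instant before the body finishes belongs to at least one of four cases.

1. *A processor is idle.* Then the key vertex is running. The key path has at most $N/r$ body vertices, so this case lasts at most $2W/r$.

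2. *Two running vertices have the same label.* They meet. By Lemma 5 there are at most $N/r$ such pairs, so this case lasts at most $2W/r$.

3. *Two running vertices with different labels are in pieces with the same letter.* At most $m^2N$ pairs of vertices overlap in time, because at most $m-1$ others are running when a vertex starts. Fix one such pair with different labels. Take a maximal matching between their pieces in which matched pieces overlap in time and have the same letter. Ordered by time, it is a common subsequence of two distinct codewords, so it covers fewer than $2\kappa/r$ pieces. By maximality, one of these pieces is running whenever this pair is in case 3. The total duration is at most $m^2N\cdot(2\kappa/r)\cdot2m\Lambda=O(W/r)$.

4. *All processors are in pieces with distinct letters.* Cut time at every start and finish of a piece. This case then consists of at most $2mN\kappa$ intervals to which Lemma 9 applies. At most $W$ steps are completed in them, and $r^A\le\Lambda/r$. Their total length is at most $W/\rho_m(\mathbf 0)+O(W/r)$.

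By homogeneity, the body takes at most $\Phi_m(Z_0',Z_1,\dots,Z_k)+O(1/r)$ in the original time units. The tail takes at most $\mathcal L+(Z_0-Z_0')/m$. For large $r$, the theorem follows from (6). ∎

## 6 Evaluations

We now evaluate the gap of Theorem 2 and compare it with the guarantee of $\mathcal U$.

**Corollary 3.** *Assume $\mathrm P\ne\mathrm{NP}$, and fix $m\ge2$ and $k\ge1$. Consider single tasks with $k$ FIFO locks, non-preemptive vertices and $\mathcal L\le C/m^2$. Then $\mathcal U$ approximates $R$ within $k+1$, and no polynomial-time analysis achieves a ratio below*

$$
\max\left\{\frac{k+1}{1+\sqrt{k/m}+k/m},\ \frac{mk}{m+k-1}\right\}.
$$

*For $m=2$ and $k=1$, none achieves a ratio below $(1+\sqrt2)/2$.*

*Proof.* We have $R\ge C/m$. The critical sections on the most heavily used lock are serialized, so $R\ge S/k$. Also $\mathcal L\le R/m$. Therefore

$$\mathcal U\le\big(1+(1-1/m)(k+1/m)\big)R\le(k+1)R.$$

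Letting $\mathcal L$ and $\varepsilon$ tend to zero in Theorem 2 excludes every ratio below $(Z_0/m+S)/\Phi_m$. Take $Z_1=\dots=Z_k=1$, and apply the definitions of Section 5.2 with $d_q=Z_q$ and $\mathbf n=\mathbf 0$.

First let $Z_0=m$ and $y=\Phi_m$. If $y>1$, log-concavity gives $\sum_{j<m}g_j\le g_{m-1}\,y/(y-1)$. By (1), $my\le m+ky/(y-1)$, that is, $(y-1)^2\le(k/m)y$. So in all cases $y\le1+\sqrt{k/m}+k/m$, which gives the first ratio.

As $Z_0\to0$, we have $g_j\to\binom{j+k-1}{j}$ and $\Phi_m\to(m+k-1)/m$. This gives the second ratio.

For $m=2$ and $k=1$, we have $\Phi_2=(Z_0^2/2+Z_0+1)/(Z_0+1)$. Letting $Z_0\to\sqrt2$ gives the last claim. ∎

The table collects the results for one task. The last three rows use the assumptions of Corollary 3.

| Setting | NP-hard below | Achieved by $\min\{C,\mathcal U\}$ |
|---|---|---|
| Any number of locks | $m$ | $m$ |
| Fixed $m$, limit $k\to\infty$ | $m$ | $m$ |
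| Fixed $k$, limit $m\to\infty$ | $k+1$ | $k+1$ |
| Any fixed $m$ and $k$ | $mk/(m+k-1)$ | $\min\{m,k+1\}$ |

## 7 Related Work

Spin locks for federated parallel tasks are analyzed in [1], [2], and with a finer-grained request model by Chen et al. [11]. These works give safe upper bounds. The closest hardness result we know is that of Wieder and Brandenburg [12], who prove that blocking analysis is NP-hard for sequential tasks with *nested* critical sections. Our results need no nesting and concern approximation. We know of no earlier approximation threshold for this problem.

Without locks, Sun et al. [13] compute exact worst-case response times with an SMT solver. Marchetti-Spaccamela et al. [14] prove hardness of the worst-case makespan of conditional DAGs, where a factor of two remains achievable. With locks, Chen et al. [15] prove hardness of finding a *best* schedule, whereas we bound the worst one.

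Patterns are known as series-parallel pomsets, and exact decision problems about the traces of pomsets are studied in [16]. Amplifying a gap by substituting an instance into itself is a classical method, which Tovey [17] applied to precedence-constrained sequencing. Lemma 3 is the step that makes it applicable to overlapping executions.

The multi-scale words of Section 5.2 adapt those of Bukh and Ma [8]. Their combination with an outer code follows Bukh, Guruswami and Håstad [9]. The identities (1) are standard for closed queueing networks [5], [6]. Lemma 9 adds the deterministic throughput guarantee that connects the two.

## 8 Conclusions

For one job per task under arbitrary work-conserving scheduling, it is NP-hard to tell whether the blocking terms of [1] are almost fully needed or almost entirely unnecessary, even from a complete description of the tasks. Unless P = NP, the approximation threshold for one task is $m$. With $k$ FIFO locks, non-preemptive vertices and $\mathcal L\le C/m^2$, it tends to $k+1$ as $m$ grows.

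These are worst-case statements, and finer models may still help on typical programs. We have not determined the exact threshold for each finite pair $(m,k)$. Our long schedules also use the freedom to choose among eligible vertices, so the complexity of the analysis under one prescribed dispatching rule remains open.

## References

[1] X. Jiang, N. Guan, H. Du, W. Liu and W. Yi, "On the analysis of parallel real-time tasks with spin locks," arXiv:2003.08233, 2020.

[2] S. Dinh, J. Li, K. Agrawal, C. Gill and C. Lu, "Blocking analysis for spin locks in real-time parallel tasks," *IEEE Trans. Parallel Distrib. Syst.*, 2018.

[3] R. L. Graham, "Bounds on multiprocessing timing anomalies," *SIAM J. Appl. Math.*, 1969.

[4] B. Chor and M. Sudan, "A geometric approach to betweenness," *SIAM J. Discrete Math.*, 1998.

[5] W. J. Gordon and G. F. Newell, "Closed queuing systems with exponential servers," *Operations Research*, 1967.

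[6] M. Reiser and S. S. Lavenberg, "Mean-value analysis of closed multichain queuing networks," *J. ACM*, 1980.

[7] S. G. Hoggar, "Chromatic polynomials and logarithmic concavity," *J. Combin. Theory Ser. B*, 1974.

[8] B. Bukh and J. Ma, "Longest common subsequences in sets of words," *SIAM J. Discrete Math.*, 2014.

[9] B. Bukh, V. Guruswami and J. Håstad, "An improved bound on the fraction of correctable deletions," *IEEE Trans. Inf. Theory*, 2017.

[10] L. J. Schulman and D. Zuckerman, "Asymptotically good codes correcting insertions, deletions, and transpositions," *IEEE Trans. Inf. Theory*, 1999.

[11] Z. Chen, H. Lei, M. Yang, Y. Liao and L. Qiao, "A finer-grained blocking analysis for parallel real-time tasks with spin-locks," *DAC*, 2021.

[12] A. Wieder and B. B. Brandenburg, "On the complexity of worst-case blocking analysis of nested critical sections," *RTSS*, 2014.

[13] J. Sun, F. Li, N. Guan, W. Zhu, M. Xiang, Z. Guo and W. Yi, "On computing exact WCRT for DAG tasks," *DAC*, 2020.

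[14] A. Marchetti-Spaccamela, N. Megow, J. Schlöter, M. Skutella and L. Stougie, "On the complexity of conditional DAG scheduling in multiprocessor systems," *IPDPS*, 2020.

[15] J.-J. Chen, G. von der Brüggen, J. Shi and N. Ueter, "Dependency graph approach for multiprocessor real-time synchronization," arXiv:1809.02892, 2018.

[16] J. Feigenbaum, J. A. Kahn and C. Lund, "Complexity results for pomset languages," *SIAM J. Discrete Math.*, 1993.

[17] C. A. Tovey, "Non-approximability of precedence-constrained sequencing to minimize setups," *Discrete Appl. Math.*, 2004.
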